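\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\cX}{\mathcal X}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}

\title{Exact Certificates for Graded Sparse Mechanisms:\\ A Decomposition Theorem\\ and the Law of the Generalization Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kozdoba and Mannor showed that graded sparse mechanisms form the Lipschitz ball of a matching metric, and certified their generalization by the transport between two halves of the sample. That certificate can be twice the true gap, and it carries a worst-case concentration term. We ask whether the representation allows a certificate with neither loss, and show that it does. First, we decompose the gap, up to a small relative error, into a part that the bootstrap reproduces and a local matching problem. Next, we estimate the whole law of the gap from the pairwise distances of $n$ samples, with error $\eps\Delta_n+C_\eps\kappa/n$, where $\Delta_n$ is the mean gap and $\kappa$ the diameter. The constant depends on $\eps$ alone, and the result holds on every compact metric space. The resulting certificate matches, to the same accuracy, the quantile one would report if the design were known. Finally, we show that the factor two cannot be removed for certain subclasses of the mechanisms, and that $C_\eps$ is at least exponential in $1/\eps$.
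\end{abstract}

\section{Introduction}

A graded sparse mechanism reads a collection of elements, each with a value and a weight, and an element can move the output only in proportion to its weight. In a flock, for example, the values are headings and the weights fade with distance. Kozdoba and Mannor \cite{KM} defined these mechanisms by three axioms and proved that they are the Lipschitz functions of a matching metric. The generalization gap $\Delta_S$ of the class on a sample $S$ is therefore the transport distance between the empirical design and the true one. Their \emph{certificate} bounds it by the transport between the two halves of $S$, plus a term of order $\kappa/\sqrt n$, where $\kappa$ is the diameter.

What this loses depends on the design. Take the uniform law on $M$ points at mutual distance $\kappa$. When $1\ll M\ll n$, the transport between the halves is asymptotically twice the gap, and the ordinary bootstrap is right. When $M\gg n$, the transport between the halves is right, and the bootstrap is too small by a factor $e$. So neither can be repaired by a constant, and a general design mixes such regimes across locations and scales.

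We ask whether the sample can supply the bound that we would state if we knew the design. The error must be small \emph{relative to the gap}: on any fixed design the gap tends to zero, so the estimate $0$ already has a vanishing additive error. The answer must also concern the \emph{law} of the gap, because at the parametric rate its fluctuations are as large as its mean.

\paragraph{Decomposition.} The bootstrap is accurate at scales where every cell holds many points. At the scale of neighboring points the transport is a matching problem, whose value can be extrapolated from a subsample. The two scales interact, since they share one Lipschitz constraint, and the scales between them have neither property. Theorem~\ref{thm:dec} removes a band of intermediate scales from the optimal test function at a small relative cost. The gap becomes a supremum, over a family of low entropy, of a linear term minus a local matching value.

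\paragraph{Certification.} We bootstrap the linear term and estimate the matching value uniformly over the family. This gives three results.
\textbf{(i)} \emph{The law.} The law of the gap can be estimated to any relative accuracy on every design, at the present sample size and at any fixed multiple of it (Theorem~\ref{thm:law}).
\textbf{(ii)} \emph{The certificate.} There is a valid certificate that matches the true quantile of the gap, with the diameter entering only at order $1/n$ (Theorem~\ref{thm:cert}).
\textbf{(iii)} \emph{The limits.} On a suitable subclass no certificate beats the factor two, so it matters that the representation of \cite{KM} is an equality. On the full class the constant must be exponential (Theorems~\ref{thm:sub} and~\ref{thm:cost}).

These results concern the information in a sample. Our constants are enormous, and we claim no numerical improvement on the flock of \cite{KM}.

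\section{Literature}

\paragraph{Empirical complexity.} The maximum discrepancy \cite{BBL} and the Rademacher complexity \cite{BM} bound the gap of a general class by symmetrization, at the loss of a constant factor. The certificate of \cite[Theorem 4.6]{KM} is of this kind. Resampling gives the correct constant in special settings, such as histogram regression \cite{Arlot}. The bootstrapped empirical process has the correct Gaussian limit exactly for Donsker classes \cite{GZ}, which excludes every design whose gap decays more slowly than $n^{-1/2}$. For recent concentration bounds on that process see \cite{MS}.

\paragraph{The empirical transport distance.} Its limit law is known on a fixed finite space \cite{SM}, and worst-case quantiles on an interval are studied in \cite{CTW}. Empirical bounds are given in \cite{CKW} for the discrete metric, sharp up to constants, and in \cite{Maurer} for general metrics. The estimator of \cite{GW} concerns the distance to the best reweighting of the sample, which can be much smaller than the gap. We know of no earlier estimator of the gap, or of its law, whose relative error vanishes for every distribution. The distance between \emph{two} unknown laws behaves differently: estimating it is nearly as hard as learning them \cite{NWR}.

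\paragraph{Unseen species and local algorithms.} For the discrete metric the mean gap is a symmetric function of the probabilities, within reach of the methods of Good and Toulmin \cite{GT} and of Valiant and Valiant \cite{VV}. We use the same kind of extrapolation on neighborhoods in a graph. That the matching number of a sparse graph is determined by its neighborhoods is known \cite{NO,BLS}. Our reduction to sparse graphs adapts graph containers \cite{KW,Sap}, used for testing in \cite{BS}, and its degree bound is in the style of the sampling lemma \cite{GaW}. The averaging in the decomposition borrows an idea from superreflexivity \cite{James}, that a long bounded sequence has two consecutive blocks with close averages. The entropy bound follows \cite{KT}, and Theorem~\ref{thm:cost} uses moment matching as in \cite{WY}.

\section{The Gap and Its Decomposition}\label{sec:dec}

\subsection{The gap}

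Let $(\mathcal V,\rho)$ be a compact value space of diameter $2R>0$. A configuration consists of values $x\in\mathcal V^d$ and a probability vector $\mu$ of weights. The class $\cG_1$ consists of the permutation-invariant functions $f(x,\mu)$ that are $\mu_i$-Lipschitz in $x_i$ and $R$-Lipschitz in $\mu$ for the $\ell^1$ norm. The \emph{lift} of a configuration is its multiset of pairs $(x_i,\mu_i)$ with $\mu_i>0$. The distance $D$ between lifts is the least cost of a partial matching, where matching $(x,u)$ to $(y,v)$ costs $(u\wedge v)\rho(x,y)+R|u-v|$ and leaving $(x,u)$ unmatched costs $Ru$. The lifts form a compact metric space of diameter at most $\kappa=2R$, and $\cG_1$ is exactly its set of $1$-Lipschitz functions \cite[Theorem 3.2]{KM}. The accumulative class of \cite{KM} has such a representation too, with $\kappa=2Rd$.

Accordingly, let $(\cX,D)$ be any compact metric space of diameter at most $\kappa$, and let $\Gamma$, the design, be a Borel probability measure on it. For an i.i.d.\ sample $S$ of size $n$ with empirical law $\hat\Gamma_n$, the gap is
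\[
\Delta_S=\sup_{\mathrm{Lip}(f)\le1}(\Gamma f-\hat\Gamma_nf)=W_1(\hat\Gamma_n,\Gamma).
\]
Write $\cL_n$ for its law and $\Delta_n$ for its mean. By Jensen's inequality, $n\Delta_n$ is nondecreasing.

At a target sample size $N$ we drop the normalization. Put $\Lambda=N\Gamma$, let $A$ be a sum of $N$ unit point masses, and set $\xi=\Lambda-A$ and $\|\xi\|=\sup_{\mathrm{Lip}(f)\le1}\xi(f)$. For a kernel $w\ge0$ on $\cX^2$, the \emph{matching value} $\nu(w)$ is the supremum of $\int w\,d\pi$ over the nonnegative measures $\pi$ whose marginals are at most $A$ and $\Lambda$.

\subsection{Decomposition}

\paragraph{Nets and windows.} Fix finite sets $T_0\supseteq\dots\supseteq T_J\ni x_0$ and put $r_i(x)=D(x,T_i)$. Divide the indices into $B$ \emph{blocks} $(a_l,a_{l+1}]$ of lengths $2^{h_l}\ge2$, where $0=a_0<\dots<a_B=J$. Block $l$ has the cost
\[
D_l(x,y)=D(x,y)+2\sum_{z=x,y}\Bigl[r_{a_{l+1}}(z)\wedge2D(x,y)-r_{a_l}(z)\wedge2D(x,y)\Bigr],
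\]
which puts a surcharge on transport at the scales of that block. A \emph{window} $I$ is a dyadic subinterval of a block, of length at least two. It has a lower half $I^-$ and an upper half $I^+$, and we put $j=\max I^-$. The average $\E_I$ chooses the block, then the length among $2,4,\dots,2^{h_l}$, then the position, each uniformly.

\paragraph{The functional of a window.} Let $\Theta(T)$ be the set of $1$-Lipschitz functions on $T$ that vanish at $x_0$, with the supremum norm. For $\theta\in\Theta(T_{j+1})$ define
\begin{gather*}
E_i\theta(x)=\min_{t\in T_i}[\theta(t)+D(t,x)],\qquad g_\theta=\frac1{|I^+|}\sum_{i\in I^+}E_i\theta,\\
u_\theta(x)=\max_{t\in T_j}[g_\theta(t)-D_l(x,t)],\qquad v_\theta(y)=\min_{t\in T_j}[g_\theta(t)+D_l(t,y)],\\
w_\theta(x,y)=\bigl(v_\theta(y)-u_\theta(x)-D_l(x,y)\bigr)_+ ,
\end{gather*}
and
\begin{equation}\label{eq:V}
V_I=\sup_{\theta\in\Theta(T_{j+1})}\bigl[\Lambda(v_\theta)-A(u_\theta)-\nu(w_\theta)\bigr].
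\end{equation}

\begin{theorem}[Decomposition]\label{thm:dec}
For all nets and blocks:
\begin{enumerate}
\item[(i)] The functions $u_\theta,v_\theta$ are $17$-Lipschitz, agree on $T_j$, and are $1$-Lipschitz in $\theta$ for the supremum norm. Moreover $w_\theta(x,y)\le26\,(r_j(x)\wedge r_j(y))$.
\item[(ii)] For every $A$,
\[
-\frac1B\sum_{l<B}\frac{Z_l}{\sqrt{h_l}}\;\le\;\E_IV_I-\|\xi\|\;\le\;\frac8B\|\xi\|,
\]
where, with $r=r_{a_l}$,
\[
Z_l=2\|\xi\|+4(A+\Lambda)(r)+2\iint D(x,y)\mathbf 1\{D(x,y)<r(x)\vee r(y)\}\,dA(x)\,d\Lambda(y).
\]
\end{enumerate}
\end{theorem}

The size of the kernel is governed by $T_j$, while the parameter lives on $T_{j+1}$. The error $Z_l$ involves only the first net of its block. We may therefore take $T_{j+1}$ as much smaller than $T_j$ as the estimation requires.

The nets will be random, with $x_0$ their first point. Let $\cN(T,\delta)$ be the least size of a $\delta$-net of $\Theta(T)$, and let $\cH(T)=\int_0^\kappa\ln(2\cN(T,\delta))\,d\delta$.

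\begin{proposition}[Random nets]\label{prop:net}
Let $T$ consist of $m\le N$ independent draws from $\Gamma$, with $m$ a power of two, and let $\tau_m=\E\int D(x,T)\,d\Gamma(x)$. For an absolute constant $C$,
\[
\tau_m\le C\sqrt{N/m}\;\Delta_N,\qquad \E\,\cH(T)\le C\bigl(\kappa+\sqrt{m/N}\;N\Delta_N\bigr).
\]
\end{proposition}

Both bounds are in terms of the gap itself. This is why no sparsity profile or dimension appears below.

\section{Certification}\label{sec:cert}

\subsection{The law of the gap}

\begin{theorem}[Estimation of the law]\label{thm:law}
For every $\eps>0$ and $L\ge1$ there is a constant $C(\eps,L)$ with the following property. For all $n\le N\le Ln$ there is a rule that computes a law $\hat\cL$ on $\mathbb R$ from the pairwise distances of $n$ samples, such that on every space and for every design
\[
\E\,W_1(\hat\cL,\cL_N)\;\le\;\eps\,\Delta_N+C(\eps,L)\,\frac{\kappa}{n}.
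\]
In particular the mean $\hat\Delta$ of $\hat\cL$ estimates $\Delta_N$ with the same error.
\end{theorem}

The remainder has the right order: with constant probability a sample misses an atom of mass $1/n$, which can contribute order $\kappa/n$ to the gap. The case $N>n$ predicts what additional data would gain.

\begin{corollary}[Ratio consistency]\label{cor:ratio}
There is a single sequence of rules such that $\E\,W_1(\hat\cL,\cL_n)=o(\Delta_n)$ for every design that is not a point mass. Hence $\hat\Delta/\Delta_n\to1$ in $L^1$. If $\sqrt n\,\Delta_n\to\infty$, then also $\hat\Delta/\Delta_S\to1$ in probability.
\end{corollary}

The last condition holds, for instance, on the worst-case $k$-sparse designs of \cite[Theorem 4.4]{KM} for every $k\ge2$.

\subsection{The certificate}

Let $q_\delta=\min\{t:\Pr(\Delta_S>t)\le\delta\}$. This is the best deterministic bound at confidence $1-\delta$ available to someone who knows the design.

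\begin{theorem}[The exact certificate]\label{thm:cert}
For $0<\eps<\delta<1$ there are a constant $C$, depending on $\eps$ only, and a function $\hat q$ of $\kappa$ and the pairwise distances of the sample, such that for every $n$, every space and every design,
\[
\Pr(\Delta_S\le\hat q)\ge1-\delta,\qquad
\Pr\Bigl(\hat q\le q_{\delta-\eps}+\eps\Delta_n+\frac{C\kappa}{n}\Bigr)\ge1-\eps .
\]
\end{theorem}

The certificate covers the same sample from which it is computed. It has no term $\kappa/\sqrt n$, which matters most for the accumulative class, whose diameter grows with $d$.

\subsection{Limits}

Both results concern $\cG_1$ itself, over any value space, with $d$ sufficiently large in terms of the other parameters.

\begin{theorem}[A subclass with no exact certificate]\label{thm:sub}
For every $n\ge2$ and $0<\gamma<1$ there is a class $\mathcal F=-\mathcal F\subseteq\cG_1$ with the following property. Suppose a statistic bounds the gap of $\mathcal F$ with probability at least $1-\delta$ on every design. Then on some design it is at least $(1-\gamma)\kappa/2$ with probability at least $1-\delta$, although the gap of $\mathcal F$ never exceeds $(1+\gamma)\kappa/4$.
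\end{theorem}

\begin{theorem}[The price of exactness]\label{thm:cost}
There is an absolute $c>0$ such that, for all large even $n$, every statistic has $\E|\hat\Delta-\Delta_n|\ge c\kappa/\ln n$ on some design. Consequently $C(\eps,1)\ge e^{c'/\eps}$ for small $\eps$, with $c'>0$ absolute.
\end{theorem}

\section{Conclusions and Future Work}

The representation of graded sparse mechanisms as a Lipschitz ball lets a sample determine the law of its own generalization gap, to any relative accuracy. Two questions remain. The first is the growth of $C(\eps,L)$: our upper bound comes from nested recursions and is far above the exponential lower bound. The second is whether a simple estimator attains a useful part of the gain on the flock.

\appendix

\section{Proofs for Section~\ref{sec:dec}}

Constants $c,C$ are absolute unless a dependence is stated. Accuracy parameters lie in $(0,1)$. Nets, nearest points and optimizers are selected by fixed measurable rules.

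\subsection{Proof of Theorem~\ref{thm:dec}}

\emph{Part (i).} The cost $D_l$ is symmetric and $D\le D_l\le9D$. Each of its four minima is $2$-Lipschitz in either variable, so $D_l$ is $17$-Lipschitz in either variable, and so are $u_\theta$ and $v_\theta$. Since $g_\theta$ is $1$-Lipschitz, both equal $g_\theta$ on $T_j$. The dependence on $\theta$ passes only through minima, maxima and averages. If $t\in T_j$ is nearest to $x$, then
\[
v_\theta(y)-u_\theta(x)-D_l(x,y)\le D_l(t,y)-D_l(x,y)+D_l(x,t)\le26\,r_j(x),
\]
and the same argument applies to $y$.

\emph{The upper bound.} Let $\pi$ be an optimal coupling of $A$ and $\Lambda$ for $D$. Then $\nu(w_\theta)\ge\Lambda(v_\theta)-A(u_\theta)-\int D_l\,d\pi$, so $V_I\le\int D_l\,d\pi$. The surcharges telescope, giving $\sum_l(D_l-D)\le8D$. Average over $l$.

\emph{A modified test function.} Fix a block and a window in it, and write $r=r_{a_l}$ and $r'=r_{a_{l+1}}$. For a sequence $(s_i)$, let $\partial s_i$ denote its average over $I^+$ minus its average over $I^-$. Let $f$ be $1$-Lipschitz with $\xi(f)=\|\xi\|$ and $f(x_0)=0$. Put
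\[
\theta=f|_{T_{j+1}},\qquad \chi=\partial(E_if),\qquad f'=f+\chi .
\]
Each $E_if$ is $1$-Lipschitz and $0\le E_if-f\le2r_i$. For $i\le j$ we have $E_if=f$ on $T_j$, so $f'=g_\theta$ on $T_j$.

Call a pair \emph{short} if $D(x,y)<r(x)\vee r(y)$, and define
\[
e(x)=\bigl|\partial\bigl[(E_if-f)(x)\wedge2r(x)\bigr]\bigr|,\qquad
e(x,y)=|\chi(x)-\chi(y)|\,\mathbf 1\{(x,y)\text{ short}\}.
\]
The part of $E_if-f$ above $2r$ lies in $[0,2(r'-r)]$, so $|\chi|\le e+2(r'-r)$. We claim that
\begin{equation}\label{eq:almost}
|f'(x)-f'(y)|\le D_l(x,y)+e(x)+e(y)+e(x,y).
\end{equation}
For a short pair this is immediate. If $r'\le2D(x,y)$ at both endpoints, then $D_l=D+2(r'-r)(x)+2(r'-r)(y)$, and the bound on $|\chi|$ gives the claim. In the remaining case some endpoint has $r\le D(x,y)$ and $r'>2D(x,y)$. Then $D_l\ge3D$, and $f'$ is $3$-Lipschitz.

\emph{The lower bound.} A point $t\in T_j$ has $r(t)=e(t)=0$, and it belongs to no short pair because $r(y)\le D(t,y)$. So \eqref{eq:almost} gives $v_\theta-f'+e\ge0$ and $f'-u_\theta+e\ge0$. Using \eqref{eq:almost} again,
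\[
w_\theta(x,y)\le(v_\theta-f'+e)(y)+(f'-u_\theta+e)(x)+e(x,y).
\]
The three terms are nonnegative. Every admissible $\pi$ satisfies $\pi\le A\otimes\Lambda$, since the atoms of $A$ have mass at least one. Integrating and substituting in \eqref{eq:V},
\begin{equation}\label{eq:low}
V_I\ge\|\xi\|+\partial\,\xi(E_if)-(A+\Lambda)(e)-\iint e(x,y)\,dA\,d\Lambda .
\end{equation}

Now average over the windows of the block. If $|s_i|\le s$, the averages of $(s_i)$ along a random nested chain of dyadic intervals form a martingale bounded by $s$, with $h_l$ increments $\pm\frac12\partial s_i$. By orthogonality, the mean of $|\partial s_i|$ over the windows is at most $2s/\sqrt{h_l}$. Apply this to the three error terms of \eqref{eq:low}, with $s=\|\xi\|$, $s=2r(x)$ and $s=D(x,y)$ respectively. Their total is at most $Z_l/\sqrt{h_l}$. \qed

\subsection{Proof of Proposition~\ref{prop:net}}

\emph{Quantile radii.} Let $\varrho_q(x)$ be the least radius of a closed ball about $x$ with mass at least $q$. It is $1$-Lipschitz in $x$, and the open ball of that radius has mass at most $q$. Put $Q(q)=\int\varrho_q\,d\Gamma$. We show that
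\begin{equation}\label{eq:rad}
Q(q)\le C\sqrt{Nq}\,\Delta_N\qquad\text{for }\tfrac1{512N}<q\le\tfrac12 .
\end{equation}
If $q\le1/(2N)$, a sample of size $N$ misses the open ball with probability at least $1/2$. Testing with the distance to the sample gives $Q(q)\le2\Delta_N$, which suffices.

For larger $q$, put $q'=q/256$ and $E=\{\varrho_q>8\varrho_{q'}\}$. Choose $t_1,t_2,\ldots\in E$ with radii $s_i=\varrho_q(t_i)$ as follows. The point $t_i$ lies outside the earlier open balls $B(t_l,s_l)$, and $s_i$ is at least half the supremum of $\varrho_q$ over such points of $E$. For $l<i$ we have $D(t_i,t_l)\ge s_l\ge s_i/2$. By compactness the process stops or $\inf s_i=0$, so the balls cover $E$. Hence $\int_E\varrho_q\,d\Gamma\le2q\sum_is_i$.

Let $\varphi_i=(s_i/4-D(\cdot,t_i))_+$. Since $D(t_i,t_l)\ge(s_i+s_l)/4$, every signed sum of the $\varphi_i$ is $1$-Lipschitz. Thus $\Delta_N\ge\sum_i\E|(\hat\Gamma_N-\Gamma)\varphi_i|$. The variable $4\varphi_i/s_i\in[0,1]$ is at least $1/2$ with probability at least $q'$, and zero with probability at least $1/2$. A centered sum $Y$ of $N$ copies therefore has variance $\sigma^2\ge Nq'/8\ge c$, and $\E Y^4\le3\sigma^4+\sigma^2\le C\sigma^4$. By H\"older's inequality $\E|Y|\ge c\sigma$. So $\Delta_N\ge c\sqrt{q/N}\sum_is_i$. As $\varrho_q\le8\varrho_{q'}$ off $E$, we obtain
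\[
\frac{Q(q)}{\sqrt q}\le\frac12\,\frac{Q(q')}{\sqrt{q'}}+C\sqrt N\Delta_N .
\]
Iteration proves \eqref{eq:rad}.

\emph{The distance to the net.} Fix $x$, let $f=D(x,\cdot)$, and let $X,X'$ be independent draws. Then $\E D(x,T)=\int_0^\infty\Gamma(f>s)^m\,ds$. Splitting the integral at the quantile radii bounds it by
\[
\sum_{i\ge1}e^{1-i}\varrho_{(i/m)\wedge(1/2)}(x)+2^{1-m}\,\E\bigl(f(X)-\varrho_{1/2}(x)\bigr)_+ .
\]
Since $\varrho_{1/2}(x)$ is a median of $f(X)$, the last expectation is at most $\E|f(X)-f(X')|$. By Khintchine's inequality,
\[
2N\Delta_N\ge\E\Bigl|\sum_{i\le N}\bigl(f(X_i)-f(X_i')\bigr)\Bigr|\ge c\sqrt N\,\E|f(X)-f(X')| .
\]
Integrating over $x$ and using \eqref{eq:rad} gives the bound on $\tau_m$.

\emph{The entropy.} Let $T^{(i)}$ consist of the first $m2^{-i}$ draws. Mark the first draw, and every draw of $T^{(i)}$ farther than $2^{-i/4}\delta/8$ from $T^{(i+1)}$. From any draw, move to a nearest point of the next prefix until a marked point is reached. The path has length at most $\delta$, because $\sum_{i\ge0}2^{-i/4}<8$. So the $n(\delta)$ marked points form a $\delta$-net of $T$. The function $n(\delta)$ is nonincreasing, and
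\[
\E\int_0^\kappa n(\delta)\,d\delta\le\kappa+8\sum_i2^{i/4}\,m2^{-i-1}\,\tau_{m2^{-i-1}}\le\kappa+C\sqrt{mN}\,\Delta_N .
\]
A subset of $\Theta(T)$ of diameter at most $\delta$ splits into $4^{n(\delta/8)}$ parts of diameter at most $\delta/2$: locate the values on a $\delta/8$-net within intervals of length $\delta/4$. With $\delta_s=2^{1-s}\kappa$, this gives $\ln\cN(T,\delta_s)\le\ln4\sum_{l<s}n(\delta_l/8)$. Summing against $\delta_s$ yields $\cH(T)\le C\int_0^\kappa n(\delta)\,d\delta$. \qed

\section{Proofs for Section~\ref{sec:cert}}

\subsection{The linear term}

\begin{lemma}[Chaining over pairs]\label{lem:chain}
Let $\varphi_\theta$, $\theta\in\Theta(T)$, be $34$-Lipschitz functions with $\|\varphi_\theta-\varphi_{\theta'}\|_\infty\le2\|\theta-\theta'\|_\infty$. Let $(Y_i,Y_i')$, $i\le M$, be i.i.d.\ pairs, and put $Z_\theta=\sum_i[\varphi_\theta(Y_i)-\varphi_\theta(Y_i')]$. Then
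\[
\E\sup_\theta|Z_\theta-\E Z_\theta|\le\eta M\,\E D(Y_1,Y_1')+C\cH(T)/\eta .
\]
\end{lemma}

\begin{proof}
Write $D=D(Y_1,Y_1')$, $\delta_s=2^{1-s}\kappa$ and $H_s=\ln(2\cN(T,\delta_s))$. Let $\theta_s$ approximate $\theta$ in a minimal $\delta_s$-net, and expand $\varphi_\theta$ as $\varphi_{\theta_0}+\sum_{s\ge1}(\varphi_{\theta_s}-\varphi_{\theta_{s-1}})$. Term $s$ has at most $e^{2H_s}$ possibilities, and its increment across a pair is at most $C(\delta_s\wedge D)$. Bernstein's maximal inequality \cite{BLM} bounds the expectation by
\[
C\sum_s\Bigl(\sqrt{H_sM\,\E(\delta_s\wedge D)^2}+H_s\delta_s\Bigr).
\]
We have $\sum_sH_s\delta_s\le C\cH(T)$ and $\sum_s(\delta_s\wedge D)^2/\delta_s\le4D$. By Cauchy--Schwarz the display is at most $C\sqrt{\cH(T)M\,\E D}+C\cH(T)$, which implies the claim.
\end{proof}

\subsection{Matchings in a sampled graph}

The notation of this subsection is local. A \emph{$k$-graph} $H$ is a finite bipartite graph on a vertex set $V$, with capacities $c_x$ and edge weights $w_{xy}$ in $\{1/k,2/k,\dots,1\}$. Put $w_{xy}=0$ on non-edges. By linear programming duality,
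\[
\nu(H):=\max\Bigl\{\sum w_{xy}\pi_{xy}:\pi\ge0,\ \sum_y\pi_{xy}\le c_x\ \ \forall x\in V\Bigr\}
=\min\Bigl\{\sum c_xz_x:z\ge0,\ z_x+z_y\ge w_{xy}\Bigr\}.
\]
A feasible $z$ is a \emph{cover}. By total unimodularity some optimal cover has values in $\{0,1/k,\dots,1\}$. Deleting a vertex lowers $\nu$ by at most one.

Let $S_p$ contain each vertex independently with probability $p\in(0,1)$. A statistic sees only the induced graph $H[S_p]$. Put $M(H)=\sum_x(1+\deg x)^2$.

\begin{lemma}[Sparse graphs]\label{lem:sparse}
For all $k,p,\eta$ there are a statistic $\tilde\nu$ and a constant $C_*$ such that, for every $k$-graph $H$:
\begin{enumerate}
\item[(i)] $\E\tilde\nu(H[S_p])\le\nu(H)+\eta M(H)$.
\item[(ii)] $\tilde\nu(H[S])\ge Y(S)$ for all $S$, where $Y$ is a function with $\E Y(S_p)\ge\nu(H)$ that changes by at most $C_*$ when a vertex is added to $S$.
\end{enumerate}
\end{lemma}

\begin{proof}
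Write $M=M(H)$. It suffices to obtain (i) with $3\eta$. The closed neighborhood of a set $X$ has at most $\sqrt{|X|M}$ vertices, and at most $M/b^2$ vertices have degree at least $b$. Consequently
\begin{equation}\label{eq:hubs}
\#\{x:x\text{ is within distance }r\text{ of a vertex of degree}\ge b\}\le Mb^{-2^{1-r}} .
\end{equation}

\emph{A local formula.} Let $H'$ be induced by the vertices of degree less than $b_0$, where $b_0\ge2$. For $z\in[0,1]^{V(H')}$ put
\[
\psi_x(z)=c_xz_x+\tfrac12\sum_{y\in H'}(w_{xy}-z_x-z_y)_+ .
\]
The convex function $\sum_x\psi_x$ has minimum $\nu(H')$, because feasible plans have $\pi_{xy}\le1$. It has the subgradient with coordinates $c_x-\#\{y\in H':w_{xy}>z_x+z_y\}$, each bounded by $b_0$. Run $t$ steps of projected subgradient descent from zero with step $1/(b_0\sqrt t)$. The average iterate $\bar z$ is within $b_0|V|/\sqrt t$ of the minimum.

Put $\psi_x=\psi_x(\bar z)$ on $H'$ and $\psi_x=1$ elsewhere. Then $\psi_x\in[0,b_0]$ depends only on the isomorphism type of the rooted, weighted ball of radius $r=t+2$ about $x$. Raise it to $b_0$ whenever that ball has maximum degree at least $b_1$. Choose $b_0$, $t$ and $b_1$ large, in this order. By \eqref{eq:hubs},
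\[
\nu(H)\le\sum_x\psi_x\le\nu(H)+\eta M .
\]
The sum is a fixed linear combination of $|V|$ and finitely many counts $N_F(H)$, where $N_F$ counts the vertices whose ball has type $F$.

\emph{Extrapolation.} Let $F$ have $f$ vertices. A rooted vertex set inducing $F$ is the ball of its root in $H[S_s]$ exactly when it is sampled and no outside neighbor of its vertices of depth less than $r$ is sampled. Thus
\[
\E N_F(H[S_s])=s^f\Phi(1-s),
\]
where $\Phi$ is a polynomial with nonnegative coefficients and $\Phi(0)=N_F(H)$. Since $N_F\le|V|$, we have $|\Phi|\le(4/p)^f|V|$ on the circle $|z|=1-p/4$.

On that circle, $1/z$ is a uniform limit of linear combinations of the functions $1/(z-\zeta)$ with $\zeta\in[1-p,1-p/2]$. Indeed, a measure annihilating these has a Cauchy transform that vanishes on an interval, hence on the inner disc, hence at $0$; now apply Hahn--Banach. By Cauchy's formula, for any $\eta'>0$ there are finitely many $s_i\in[p/2,p]$ and real $\gamma_i$, independent of $H$, with
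\[
\Bigl|N_F(H)-\sum_i\gamma_i\,\E N_F(H[S_{s_i}])\Bigr|\le\eta'|V| .
\]
A sample of rate $s_i$ is obtained by thinning $S_p$, and we average over the thinning. Also $|S_p|/p$ is unbiased for $|V|$. After adding a small multiple of it, we obtain a statistic $Y_0(J)=\sum_{x\in J}\phi_x(J)$ such that, for every $H$,
\[
\nu(H)\le\E Y_0(H[S_p])\le\nu(H)+2\eta M .
\]
Here $\phi_x(J)$ depends only on the ball of radius $r$ about $x$ in $J$, and $|\phi_x|\le C_1$ for a constant $C_1=C_1(k,p,\eta)\ge2/p$.

\emph{Vertices of high degree.} Flag $x\in J$ if a vertex within distance $r$ of it has degree at least $pb/2$ in $J$. Define $\tilde\nu$ as $Y_0$ with the flagged terms replaced by $C_1$. For a large integer $b$, (i) follows from \eqref{eq:hubs}.

For (ii), let $K$ be an edge-maximal subgraph of $H$ with degrees at most $b$, and let $Z$ be its set of vertices of degree $b$. By maximality, $H-Z$ has degrees less than $b$. Let $E(S)$ consist of the vertices of $Z\cap S$ with fewer than $pb/2$ $K$-neighbors in $S$. Put
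\[
Y(S)=Y_0((H-Z)[S])+C_1|Z\cap S|-2C_1(b+1)^r|E(S)| .
\]
Compare $\tilde\nu(H[S])$ with the first two terms, vertex by vertex. Its term can be smaller only at an unflagged $x$ within distance $r$ in $H[S]$ of some $z\in Z$, and then by at most $2C_1$. Such a $z$ lies in $E(S)$, and the path from $z$ to $x$ has degrees less than $b$ in $H[S]$. So each $z$ accounts for at most $(b+1)^r$ such vertices, and $\tilde\nu\ge Y$.

Chernoff's bound gives $\E|E(S_p)|\le pe^{-pb/8}|Z|$. For large $b$, therefore, $\E Y\ge\nu(H-Z)+|Z|\ge\nu(H)$. Finally $Y$ has bounded differences, because $K$ and $H-Z$ have bounded degrees.
\end{proof}

\begin{lemma}[All graphs]\label{lem:graph}
For all $k,p,\eta$ there are $c_*>0$ and a statistic $\hat\nu$, zero on the graph with no vertices, such that for every $k$-graph $G$,
\[
\E\exp\bigl(c_*[\nu(G)-\hat\nu(G[S_p])]\bigr)\le1,\qquad \E\hat\nu(G[S_p])\le\nu(G)+\eta|V| .
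\]
\end{lemma}

\begin{proof}
It suffices to obtain $4\eta$. Fix rates $q'\le q\le p'=p/3$. By randomizing within $S_p$, generate independent vertex samples $T,U,S$ of rates $q',q,p'$. Ties between edges are broken by independent uniform labels, on which we condition.

\emph{A partial cover.} For a guess $\sigma:T\to\{0,1/k,\dots,1\}$ put
\[
\ell_x=\max_{t\in T}(w_{xt}-\sigma_t)_+,\qquad w'_{xy}=w_{xy}-\ell_x-\ell_y,
\]
an empty maximum being zero. Let $\mathrm{Gr}(X)$ be the greedy matching on $X$ that scans the edges with $w'>0$ in decreasing order of $w'$, ignoring capacities. Let $\zeta_x$ be the $w'$-weight of the edge at $x$ in $\mathrm{Gr}(U\cup\{x\})$, or zero if there is none. Put $a_x=\ell_x+\zeta_x\in[0,1]$, and let $H_\sigma$ be the $k$-graph with weights $(w_{xy}-a_x-a_y)_+$. For every guess,
\begin{equation}\label{eq:sound}
\nu(G)\le\sum_xc_xa_x+\nu(H_\sigma).
\end{equation}

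\emph{The residual graph is sparse.} Fix $T,\sigma,x$, and let $y$ be a neighbor of $x$ in $H_\sigma$. Then $w'_{xy}>\zeta_x\vee\zeta_y$. Before $xy$ is scanned, the run on $U\cup\{x\}$ accepts no edge at $x$, so it agrees with the run on $U$. The same holds for $y$. An earlier edge contains at most one of $x,y$, so by induction the run on $U\cup\{x,y\}$ agrees as well, and it accepts $xy$. In particular $y\notin U$, since otherwise $\zeta_x=w'_{xy}$. Moreover $U\cup\{y\}$ determines $y$, as the partner of $x$, and hence determines $U$.

If $y'$ is a second neighbor, with $xy'$ scanned later, the same argument shows that the run on $U\cup\{x,y,y'\}$ accepts $xy$; here we use that $yy'$ is not an edge. So $U\cup\{y,y'\}$ determines $y$, then $y'$, then $U$. Adding a vertex to a set multiplies its probability by at least $q$. The two injections therefore give $\E\deg x\le q^{-1}$ and $\E\binom{\deg x}2\le q^{-2}$. Hence
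\[
\E_UM(H_\sigma)\le6q^{-2}|V| .
\]

\emph{One guess loses little.} Let $z$ be an optimal cover with values in $\{0,1/k,\dots,1\}$. Put
\[
\ell^X_y=\max_{t\in X}(w_{yt}-z_t)_+\le z_y,\qquad \Omega(s)=\E\sum_y\ell^{S_s}_y .
\]
The function $\Omega$ is nondecreasing, with values in $[0,|V|]$. Take $\sigma=z|_T$, so that $\ell=\ell^T$. Since $(z-a)_+$ covers $H_\sigma$, the right side of \eqref{eq:sound} is at most $\nu(G)+\sum_x(a_x-z_x)_+$.

If $x\in U$ is unmatched in $\mathrm{Gr}(U)$, then $a_x\le z_x$. If it is matched to $y$, then
\[
a_x-z_x=w_{xy}-z_x-\ell^T_y\le\ell^{T\cup U}_y-\ell^T_y,
\]
and distinct $x$ have distinct partners. The variable $a_x$ is independent of the event $x\in U$, and $\ell^{T\cup U}_y-\ell^T_y$ is independent of the event $y\in U$. Therefore
\[
\E\sum_x(a_x-z_x)_+=\frac1q\E\sum_{x\in U}(a_x-z_x)_+
\le\frac1q\E\sum_{y\in U}(\ell^{T\cup U}_y-\ell^T_y)\le\Omega(2q)-\Omega(q').
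\]

\emph{The statistic.} Take $\tilde\nu$ from Lemma~\ref{lem:sparse} at rate $p'$ and accuracy $\eta q^2/6$. The quantity
\[
Y_\sigma=\frac1{p'}\sum_{x\in S}(c_xa_x+\eta)+\tilde\nu(H_\sigma[S])
\]
is observable. Given $T$ and $U$, it dominates a function of $S$ with mean at least $\nu(G)+\eta|V|$ and differences at most $C'=C_*+2/p'$. The bounded differences inequality \cite{BLM} bounds the centered logarithmic moment generating function of the latter by $\lambda^2C'^2|V|/8$. So $\E e^{\lambda(\nu(G)-Y_\sigma)}\le1$ for $\lambda=8\eta/C'^2$, conditionally on $T,U$. Summing over the $(k+1)^{|T|}$ guesses, the same inequality holds for
\[
\hat\nu_q=\min_\sigma Y_\sigma+\lambda^{-1}|T|\ln(k+1).
\]
The number $\lambda$ depends on $q$ but not on $q'$. Choose $q'=q\wedge(\eta\lambda/\ln(k+1))$. The guess $z|_T$ then gives
\[
\E\hat\nu_q\le\nu(G)+3\eta|V|+\Omega(2q)-\Omega(q').
\]
Put $q_1=p'$ and $q_{i+1}=q_i'/2$. Average $\hat\nu_{q_i}$ over $i\le\lceil1/\eta\rceil$ and over the auxiliary randomness. The terms in $\Omega$ telescope. Jensen's inequality preserves the exponential bound, with $c_*$ the smallest of the $\lambda$'s.
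\end{proof}

\subsection{The matching term}

Fix the nets and a window. Put $b=26r_j$ and $\cH=\cH(T_{j+1})$. Let $A$ consist of $N$ independent draws from $\Gamma$, and put $\bar\nu(\theta)=\E\nu(w_\theta)$.

\begin{lemma}[Uniform estimation]\label{lem:unif}
From $n'\ge N/L'$ fresh draws one can compute randomized estimates $\hat\nu(\theta)$ such that each of
\[
\E\sup_\theta|\nu(w_\theta)-\bar\nu(\theta)|,\qquad
\E\sup_\theta\bigl(\bar\nu(\theta)-\hat\nu(\theta)\bigr)_+,\qquad
\sup_\theta\E\bigl(\hat\nu(\theta)-\bar\nu(\theta)\bigr)
\]
is at most $C\eta\Lambda(b)+C(\eta,L')\cH$.
\end{lemma}

\begin{proof}
Put $\beta=e^{1/\eta}$ and $\eta'=\eta/\beta$, and take an integer $k\ge\eta'^{-2}\vee26\beta$.

\emph{Separating magnitudes.} Let $\omega$ be uniform on $[0,1]$. For $s\in\mathbb Z$ put $b_s=\beta^{s+\omega}$ and $\cX_s=\{b_{s-1}\le b<b_s\}$. Let $\underline b=b_{s-1}$ on $\cX_s$, and $\underline b=0$ where $b=0$. Then $\E_\omega\underline b\le b/\ln\beta=\eta b$. Since $w_\theta(x,y)\le b(x)\wedge b(y)$, a pair not contained in one class has $w_\theta(x,y)\le\underline b(x)+\underline b(y)$.

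For each $s$, replace $\theta$ by its nearest point in a minimal $b_s/k$-net, divide its kernel by $b_s$, and round down to a multiple of $1/k$. Call the result, restricted to $\cX_s^2$, $w_{\theta,s}$. On that set $|b_sw_{\theta,s}-w_\theta|\le3b_s/k\le3\eta b(x)$. Hence
\[
\sup_\theta\Bigl|\nu(w_\theta)-\sum_sb_s\nu(w_{\theta,s})\Bigr|\le(A+\Lambda)(\underline b)+3\eta A(b),
\]
and the right side has mean at most $5\eta\Lambda(b)$.

Put $\lambda_s=\Lambda(\cX_s)$ and $H_s=\ln(2\cN(T_{j+1},b_s/k))$. Over the nonempty classes,
\[
\sum_sb_s\eta'\lambda_s\le\eta\Lambda(b),\qquad \sum_sb_sH_s\le2k\cH .
\]
It therefore suffices to fix $\omega$ and $s$, and to prove the three bounds for $w_{\theta,s}$ with error $C\eta'\lambda_s+C(\eta,L')H_s$. The estimates are then summed with the weights $b_s$.

\emph{A finite population.} Take $N$ left points of capacity $1$ and $kN$ right points of capacity $1/k$, all independent with law $\Gamma$. Those in $\cX_s$ form a $k$-graph $G_\theta$ with weights $w_{\theta,s}$. We have
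\begin{equation}\label{eq:disc}
0\le\E\nu(w_{\theta,s})-\E\nu(G_\theta)\le\lambda_s/\sqrt k\le\eta'\lambda_s .
\end{equation}
For the first inequality, average an optimal plan of $G_\theta$ over the right points. For the second, disintegrate a plan between $A$ and $\Lambda$ over its second coordinate, and distribute the capacity of each right point accordingly. The load on a left point has mean at most $1$ and variance at most $1/k$. Removing its excess costs at most $1/\sqrt k$ on average.

\emph{Concentration.} Let $Z$ be $\nu(w_{\theta,s})$ or $\nu(G_\theta)$. Removing a point lowers $Z$ by at most one, and only if the point lies in $\cX_s$. The martingale differences of $Z$ are thus bounded by one, with conditional variances at most $\Gamma(\cX_s)$. So $\ln\E e^{t(Z-\E Z)}\le t^2(k+1)\lambda_s$ for $|t|\le1$. Taking $t=\eta'/(k+1)$ gives
\begin{equation}\label{eq:conc}
\E\sup_\theta|Z-\E Z|\le\eta'\lambda_s+H_s/t .
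\end{equation}
This proves the first bound.

\emph{Estimation.} Sample the population at rate $p=1/(2L'(k+1))$. Apply Lemma~\ref{lem:graph} to each $G_\theta$ at accuracy $\eta'/(k+1)$, and let $\hat\nu_\theta$ be the positive part of the result. The exponential bound gives
\[
\E\sup_\theta(\nu(G_\theta)-\hat\nu_\theta)_+\le H_s/c_*,\qquad
\E\hat\nu_\theta\le\E\nu(G_\theta)+\eta'\lambda_s+1/c_*,
\]
where $1/c_*$ pays for the positive part. With \eqref{eq:disc} and \eqref{eq:conc}, these are the other two bounds.

The sampled population is common to all $s$ and $\theta$. It consists of a binomial number of independent draws, with mean at most $n'/2$, and we supply these from the data. If more than $n'$ are requested, we set all estimates to zero. This has probability at most $e^{-n'/6}$. It does not increase the third quantity, and it adds at most $26\kappa Ne^{-n'/6}\le C(L')\cH$ to the second.
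\end{proof}

\subsection{Proof of Theorem~\ref{thm:law}}

\emph{The rule.} Assume $n\ge9$. Use three disjoint parts of the sample, each of size $n'=\lfloor n/3\rfloor\ge N/(4L)$. Let $m_0$ be the largest power of two not exceeding $n'$. Let $T_j$ consist of the first $m_j=2^{-k_j}m_0$ points of part one, where $0=k_0<k_1<\cdots$ are chosen below. Then
\[
2^{k_j}\le N/m_j\le K_j:=8L2^{k_j}.
\]
Let $\hat\Gamma$ be the empirical law of part two, put $\hat\Lambda=N\hat\Gamma$, and let $A^*$ consist of $N$ draws from $\hat\Gamma$. For each window, compute $\hat\nu$ from part three by Lemma~\ref{lem:unif}, at accuracy $\eta_j=\eps/K_j$, and put
\[
\hat V_I=\sup_\theta\bigl[\hat\Lambda(v_\theta)-A^*(u_\theta)-\hat\nu(\theta)\bigr].
\]
The output $\hat\cL$ is the conditional law of $N^{-1}\E_I\hat V_I$ given the sample. It uses only distances between sample points.

\emph{The coupling.} Given the sample, draw the points of $A$ and $A^*$ in independent pairs from an optimal coupling of $\Gamma$ and $\hat\Gamma$. Then $\|\xi\|/N$ has conditional law $\cL_N$. With $W=N\Delta_N$, it suffices to show
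\begin{equation}\label{eq:goal}
\E\bigl|\E_I\hat V_I-\|\xi\|\bigr|\le C\eps W+C(\eps,L)\kappa .
\end{equation}

\emph{One window.} Condition on part one. Define $V_I^\circ$ as $\hat V_I$, with $\bar\nu$ in place of $\hat\nu$. The linear terms of $V_I^\circ$ and $V_I$ differ by
\[
(\hat\Lambda-\Lambda)(v_\theta-u_\theta)+\bigl[(A-A^*)(u_\theta)-(\Lambda-\hat\Lambda)(u_\theta)\bigr].
\]
Lemma~\ref{lem:chain} applies to both parts. For the first, pair each point of part two with its nearest point of $T_j$, where $v_\theta-u_\theta$ vanishes, and multiply by $N/n'$. For the second, condition on part two and use the coupled pairs, whose mean distance is $W_1(\hat\Gamma,\Gamma)$. Together with the first bound of Lemma~\ref{lem:unif}, this gives
\[
\E|V_I^\circ-V_I|\le\mathcal E:=C\eta_j\bigl(\Lambda(r_j)+N\Delta_{n'}\bigr)+C(\eta_j,L)\cH(T_{j+1}).
\]
The second bound of that lemma gives $\E(\hat V_I-V_I^\circ)_+\le\mathcal E$. A maximizer of $V_I^\circ$ is independent of $\hat\nu$, so the third bound gives $\E(V_I^\circ-\hat V_I)\le\mathcal E$. Since $|x|=2x_+-x$, we get $\E|\hat V_I-V_I|\le4\mathcal E$.

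Average over part one, using Proposition~\ref{prop:net} and $N\Delta_{n'}\le4LW$:
\[
\E|\hat V_I-V_I|\le C\eps W+C(\eta_j,L)\bigl(\kappa+2^{-k_{j+1}/2}W\bigr).
\]
The constant $C(\eta_j,L)$ is determined once $k_j$ is. Choose $k_{j+1}>k_j$ recursively so that $C(\eta_j,L)2^{-k_{j+1}/2}\le\eps$.

\emph{The blocks.} Let $T$ be a net of $m$ draws and let $X,Y$ be further draws. At most one of the $m+1$ exchangeable points of $T\cup\{Y\}$ is strictly nearest to $X$. Hence
\[
\E\bigl[D(X,Y)\mathbf 1\{D(X,Y)<D(X,T)\}\bigr]\le\tau_m/m .
\]
With $m=m_{a_l}$, Proposition~\ref{prop:net} gives
\[
\E Z_l\le2W+8N\tau_m+4N^2\tau_m/m\le CK_{a_l}^{3/2}W .
\]
Take $B=\lceil1/\eps\rceil$ and, successively, $h_l=\lceil K_{a_l}^3/\eps^2\rceil$. Theorem~\ref{thm:dec} yields $\E|\E_IV_I-\|\xi\||\le C\eps W$.

The index $J=a_B$ and all of $k_0,\dots,k_J$ depend only on $\eps$ and $L$. This proves \eqref{eq:goal} whenever $m_0\ge2^{k_J}$, which holds for all $n\ge n_0(\eps,L)$. For smaller $n$, output the point mass at zero, whose error is at most $\kappa\le n_0\kappa/n$. Rescaling $\eps$ completes the proof. \qed

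\subsection{Proofs of Corollary~\ref{cor:ratio} and Theorem~\ref{thm:cert}}

\emph{The corollary.} Let $\eps_n\to0$ so slowly that $C(\eps_n,1)=o(\sqrt n)$. If $\Gamma$ is not a point mass, then $\tau_1>0$, and Proposition~\ref{prop:net} gives $\Delta_n\ge c\tau_1/\sqrt n$. So the error in Theorem~\ref{thm:law} is $o(\Delta_n)$. The last claim follows from $\operatorname{Var}\Delta_S\le\kappa^2/n$, by bounded differences. \qed

\emph{The certificate.} Put $\gamma=\eps/3$ and $\eps'=\eps\gamma^2/4$. Apply Theorem~\ref{thm:law} with $N=n$ at accuracy $\eps'$. Let $E=\eps'\Delta_n+C(\eps',1)\kappa/n$, and let $\hat E$ be the same expression with $\hat\Delta$ in place of $\Delta_n$. Writing $\hat q_\alpha$ for the upper quantiles of $\hat\cL$, define
\[
\hat q=\hat q_{\delta-2\gamma}+2\hat E/\gamma^2 .
\]
With probability at least $1-\gamma$ we have $W_1(\hat\cL,\cL_n)\le E/\gamma$. On this event $|\hat E-E|\le E/2$, and the two laws can be coupled to within $E/\gamma^2$ outside probability $\gamma$. Therefore
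\[
q_{\delta-\gamma}\le\hat q\le q_{\delta-3\gamma}+4E/\gamma^2 .
\]
The left inequality gives $\Pr(\Delta_S>\hat q)\le(\delta-\gamma)+\gamma$. The right one is the second assertion. \qed

\section{Lower bounds}

Consider two lifts with uniform weights on $s<s'$ coordinates and one common value. Their distance is $\kappa(1-s/s')$, by the definition of $D$. Taking the counts $n,n^2,n^3,\dots$, we find, for large $d$, any prescribed number of lifts with mutual distances in $[\kappa(1-1/n),\kappa]$.

\subsection{Proof of Theorem~\ref{thm:sub}}

Take a prime $q\ge n/\gamma$ and identify $q^2$ of these lifts with $\mathbb F_q^2$. Every function on them bounded by $\kappa/4$ in absolute value is $1$-Lipschitz, so it extends to a member of $\cG_1$. Let $\mathcal F$ consist of the members whose restriction to $\mathbb F_q^2$ is so bounded and vanishes off the graph of some polynomial of degree less than $n$.

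Let $\phi$ be a uniformly random polynomial of degree less than $n$. Consider the uniform design on the graph of $\phi(t)$, and the uniform design on the graph of $t^n+\phi(t)$. In both cases the ordinates at up to $n$ distinct abscissae are independent and uniform. So the sample has the same law under the two mixtures.

In the first case, take the value $-\kappa/4$ on the sample and $\kappa/4$ on the rest of the graph. This shows that the gap is at least $(1-\gamma)\kappa/2$. In the second case, the support of the design meets each admissible graph in at most $n$ points. So $|\Gamma f|\le\gamma\kappa/4$ on $\mathcal F$, and the gap is at most $(1+\gamma)\kappa/4$.

A valid certificate is at least $(1-\gamma)\kappa/2$ with probability at least $1-\delta$ under the first mixture. The same then holds under the second, and hence under one of its designs. \qed

\subsection{Proof of Theorem~\ref{thm:cost}}

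Arrange $n$ of the lifts in pairs, and give pair $i$ the masses $(1\pm t_i)/n$, with $t_i\in[-1,1]$. The gap is within $\kappa/n$ of $\kappa$ times the total variation distance. By Poisson approximation of the counts,
\[
\Delta_n=\frac\kappa{2n}\sum_{i\le n/2}\phi(t_i)+O(\kappa/n),\qquad \phi(t)=m(1+t)+m(1-t),
\]
where $m(\lambda)=\E|\mathrm{Poi}(\lambda)-\lambda|$. This equals $2\lambda e^{-\lambda}$ on $[0,1]$ and $2\lambda^2e^{-\lambda}$ on $[1,2]$. Hence $\phi(t)-2|t|/e$ is twice continuously differentiable.

The error of best uniform approximation on $[-1,1]$ by polynomials of degree $k$ is at least $c/k$ for $|t|$, and $O(k^{-2})$ for a $C^2$ function, by the theorems of Bernstein and Jackson \cite{DL}. For large $k$ it is therefore at least $c/k$ for $\phi$. By duality there are two laws on $[-1,1]$ with equal moments up to order $k$, under which the means of $\phi$ differ by at least $c/k$.

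Take $k=\lceil\ln n\rceil$, and draw the $t_i$ independently from one law or from the other. The two means of $\Delta_n$ differ by at least $c\kappa/k$, and its standard deviation is $O(\kappa/\sqrt n)$. The probability of a sample is a product of polynomials in the $t_i$, whose degrees are the pair counts. So the two mixtures agree on all samples whose pair counts are at most $k$. The other samples have probability at most $n2^k/k!=o(1)$.

Thus every test between the mixtures has total error probability $1-o(1)$. Thresholding $\hat\Delta$ midway between the two means gives $\E|\hat\Delta-\Delta_n|\ge c\kappa/\ln n$ on some design.

Since $\Delta_n\le\kappa$, Theorem~\ref{thm:law} now forces $\eps+C(\eps,1)/n\ge c/\ln n$. Taking for $n$ the largest even integer below $e^{c/(2\eps)}$ gives $C(\eps,1)\ge\eps n$. \qed

\end{document}
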